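# From Marginal Screening to Perfect Recall: Exact Decision Tree Rashomon Sets in Linear Time per Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for Rashomon sets of sparse decision trees currently force a choice. Exact solvers can spend time $k^{\Omega(d)}$, for $k$ features and depth $d$, before returning one tree. The PRAXIS algorithm spends polynomial time per tree but can miss trees. We remove this trade-off for two broad classes of data. We rank the features once by their covariance with the label and restrict only the proxy inside PRAXIS to the top $m$. With high probability, the result is the complete Rashomon set over all $k$ features, at cost $O(nk\,m^{d-1})$ per tree on $n$ samples. The value of $m$ is independent of $k$ whenever the feature covariance matrix has bounded norm. This holds for positively dependent features with a monotone risk. It also holds for arbitrary dependence and arbitrary labels after a random perturbation of the feature marginals. The main tool is a bound on the value of a split under correlated features. Lower bounds show that the hypotheses cannot simply be dropped.

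## 1 Introduction

A Rashomon set contains every model whose training objective is close to optimal. Many of its uses depend on the word "every". A user who concludes that no good model is fair, or that all good models need some variable, relies on the set being complete.

For sparse decision trees, completeness is expensive because exact algorithms may visit $k^{\Omega(d)}$ subproblems. Heile et al. (2026a) avoid this cost with PRAXIS, which discards a split when a fast *proxy* cannot complete it within the budget. Their default proxy gives time $O(nk^3d^3)$ per tree and excellent measured recall. Their recovery theorems assume that the proxy is close to optimal on the relevant subproblems. This leaves a basic question open: on what data does a fast proxy with that property exist?

One of their appendix experiments suggests an answer. Restricting the proxy to a small set of features, while the outer search keeps all of them, often loses no trees. We prove that a version of this idea is exact, using the simplest available rule for selecting features.

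Our contributions are as follows.

(1) We bound the value of a split when features are correlated. For positively dependent data, a split on $x_i$ can be removed from any position in any tree at a cost of at most $2\,\mathrm{Cov}(x_i,y)$ (Theorem 3.4). A related bound holds for every distribution (Theorem 3.6).

(2) We obtain an optimal tree in time linear in $nk$, and the complete Rashomon set in time linear in $nk$ per tree. The guarantees cover positively dependent data (Theorem 3.5) and arbitrary perturbed data (Theorem 3.7), provided the squared feature-label covariances have a bounded sum.

(3) We show that without such hypotheses, no comparably fast algorithm can guarantee even one tree, assuming the exponential time hypothesis (Theorem 4.1).

## 2 Related Work

**Optimal Trees and Rashomon Sets.** Dynamic programming with bounds finds optimal sparse trees (Hu et al., 2019) and their Rashomon sets (Xin et al., 2022; Arslan et al., 2025). In the runtime guarantees of these methods, the exponent of $k$ grows with the depth.

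**Rashomon Set Approximations.** RESPLIT (Babbar et al., 2025) and PRAXIS give up completeness for speed. ArborEnum (Heile et al., 2026b) extends proxies to continuous features. It shows that a proxy which is optimal over a subset of splits recovers the Rashomon trees built from that subset. We show when a subset that is easy to compute gives a proxy that is optimal over *all* splits.

**Pruning and Screening.** The closest structural result is the pruning lemma of Blanc et al. (2021). Under the uniform distribution, it removes splits of low influence and yields approximately optimal trees, from random examples when the target is monotone. We use their pruning operation, but their analysis needs independent features. Duminil-Copin et al. (2019) extended the related OSSS inequality to positively dependent measures. Marginal screening is a standard way to retain the variables of a true model (Fan and Lv, 2008). Our task is different, since the best small model may use surrogates on which the label does not directly depend (Kohavi and John, 1997).

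**Smoothed Analysis.** Kalai and Teng (2008) and Kalai et al. (2009) learn decision trees under perturbed product distributions, with hypotheses that are not trees. Chandrasekaran and Klivans (2025) learn juntas under Markov random fields with a perturbed external field. We apply their perturbation to an arbitrary distribution. These works concern prediction error, whereas we need exact empirical optima at every subproblem.

## 3 Methodology

### 3.1 Notation

The dataset $D$ has $n$ samples $(x,y)\in\{0,1\}^k\times\{0,1\}$. The tree $t=(j,t_0,t_1)$ sends $x$ to the subtree $t_{x_j}$, and $|t|$ is its number of leaves. The objective is
$$\mathrm{Obj}(t,D)=\gamma|t|+\#\{(x,y)\in D: t(x)\ne y\},\qquad \gamma=\lambda n,\quad 0<\lambda\le \tfrac12 .$$
Let $\mathrm{OPT}$ be its minimum over trees of depth at most $d$. The Rashomon set $\mathcal R$ consists of the trees of depth at most $d$ with objective at most $\varepsilon_{\rm abs}$ and, as in PRAXIS, no empty leaf. We assume $\varepsilon_{\rm abs}\le n$. Members of $\mathcal R$ then have at most $1/\lambda$ leaves, so we may take $1\le d\le 1/\lambda$. This includes the case of no depth limit.

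A *literal* is $x_j$ or $1-x_j$. A *cell* $c$ is a product of $|c|$ literals on distinct features, and $D_c$ is the set of samples with $c(x)=1$. A tree *fits* $c$ if $|c|+\mathrm{depth}(t)\le d$. A *contraction* of $t$ is obtained by repeatedly replacing an internal node by one of its two subtrees, and then relabeling the leaves.

For a distribution $P$, put $\mathrm{err}(t,c)=P(c(x)=1,\ t(x)\ne y)$. The *mass in $c$* of a leaf is the probability that $x$ lies in $c$ and reaches that leaf. The *marginal signal* of $P$ is
$$V(P)=\sum_i \mathrm{Cov}(x_i,y)^2=\max_{\|v\|_2=1}\mathrm{Cov}(v\cdot x,y)^2\le \|\Sigma\|/4,$$
where $\|\Sigma\|$ is the largest eigenvalue of the feature covariance matrix. For a failure probability $\delta\in(0,1)$, put $\Lambda=3\lambda^{-1}\ln(2k+1)+\ln(4/\delta)$.

### 3.2 Screened Proxy Framework

Given a subproblem and a budget $B$, PRAXIS first records the leaves with objective at most $B$. It then computes proxy values $p_0,p_1$ for the children of each split with two nonempty sides, and discards the split if $p_0+p_1>B$. Otherwise it solves one child with budget $B-p_1$, and the other with $B$ minus the best objective just found. It alternates in this way until the budgets stop growing. The output is an AND/OR graph from which trees are read in sorted order.

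We leave this search unchanged and supply the following proxy, with a parameter $m\ge2$.

**Algorithm 1** Screened proxy
```
Once, on the full dataset:
  K ← the m features with largest |empirical Cov(x_i, y)|  (all if m ≥ k)

PROXY(D', r):
  value ← γ + size of the minority class in D'
  if r > 0:
    for each j in K that splits D' into nonempty D'_0, D'_1:
      value ← min(value, PROXY(D'_0, r−1) + PROXY(D'_1, r−1))
  return value
```

**Definition 3.1 (Successful screening).** Screening *succeeds* if the following holds for every cell $c$ and every tree $t$ that fits $c$ and has at most $1/\lambda$ leaves. If $t$ has $u$ splits on features outside $K$, then some contraction $t'$ uses only features in $K$ and satisfies
$$\mathrm{Obj}(t',D_c)\le \mathrm{Obj}(t,D_c)-u\gamma/2 .$$

All proofs are in Appendix A.

**Theorem 3.2 (Exactness and runtime).** Suppose screening succeeds.

1. An optimal tree over all $k$ features is found in time $O(nk+nm^d)$.
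2. PRAXIS with Algorithm 1 returns exactly $\mathcal R$, in time $O\big(nk\,m^{d-1}(1+|\mathcal R|)\big)$.
3. Each tree in $\mathcal R$ has at most $2(\varepsilon_{\rm abs}-\mathrm{OPT})/\gamma$ splits outside $K$.

Part 1 allows a multiplicative budget $(1+\varepsilon_{\rm mult})\mathrm{OPT}$ to be set exactly. The output in part 2 includes the trees that use features outside $K$.

### 3.3 Recovery Conditions

**Positively Dependent Data.** Our first condition describes risk factors that tend to occur together and that each raise the risk.

**Definition 3.3 (Positive distribution).** $P$ is *positive* if $\mathrm{Cov}(x_i,x_j\mid c)\ge0$ and $\mathrm{Cov}(x_i,y\mid c)\ge0$ for all $i,j$ and all cells $c$ of positive probability.

Suppose the law $p$ of $x$ satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$. This condition survives conditioning on a cell, and it implies that nondecreasing functions have nonnegative covariance (Fortuin et al., 1971). So $P$ is positive whenever, in addition, the risk $P(y=1\mid x)$ is nondecreasing. Examples of such $p$ are independent features, threshold indicators of independent real variables, and ferromagnetic Ising models. Algorithm 1 is unaffected by complementing features, so the correct orientations need not be known.

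**Theorem 3.4 (Value of a split, positive data).** Let $P$ be positive, and let every leaf of $t=(i,t_0,t_1)$ have positive mass in the cell $c$. Then some contraction $t'$ of $t_0$ or $t_1$ satisfies
$$\mathrm{err}(t',c)-\mathrm{err}(t,c)\le 2P(c)\,\mathrm{Cov}(x_i,y\mid c)\le 2\,\mathrm{Cov}(x_i,y).$$

A one-step score at the root therefore bounds the value of a split at any depth and with any amount of lookahead. The constant 2 is attained when $y=x_i$ is a fair bit.

With correlated features, it is not enough to promote a child of the root. Let $x_1=x_2$ and $y=x_3$ be two independent fair bits. Let $t_b$ predict $x_3$ when $x_2=b$ and $1-x_3$ otherwise. Then $(1,t_0,t_1)$ is perfect and $\mathrm{Cov}(x_1,y)=0$, yet each $t_b$ has error $1/2$. Our proof lets one removal trigger others further down the tree, and shows that their costs add up to the law of total covariance.

**Theorem 3.5 (Perfect recall, positive data).** Let $D$ consist of $n\ge 4608\Lambda/\lambda^2$ independent samples from a positive $P$, and let $m\ge 576\,V(P)/\lambda^2$. Then screening succeeds with probability at least $1-\delta$.

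**Arbitrary Data.** In general a useful feature can have zero covariance with the label, as in a parity. To handle this, we break the covariance into pieces. Let $(x,y)$ and $(x',y')$ be independent draws from $P$, and define
$$L_i(P)=\max_{S,\alpha}\ \tfrac12\Big|\mathbb E\big[(x_i-x_i')(y-y')\,\mathbf 1\{x_S+x'_S=\alpha\}\big]\Big|.$$
The maximum is over sets $S\not\ni i$ with $|S|\le d-1$ and over $\alpha\in\{0,1,2\}^S$. For each $S$, the signed pieces sum to $\mathrm{Cov}(x_i,y)$.

**Theorem 3.6 (Value of a split, arbitrary data).** Let $P$ be any distribution. Let $t=(i,t_0,t_1)$ fit $c$, and let every leaf have mass at least $\beta>0$ in $c$. Then some contraction $t'$ of $t_0$ or $t_1$ satisfies
$$\mathrm{err}(t',c)-\mathrm{err}(t,c)\le (16d/\beta)^{2d}L_i(P).$$

So a useful feature can have tiny covariance only if much larger pieces cancel. A random perturbation makes this unlikely.

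Fix any distribution $\mu$ of $(x,y)$ and any $\sigma\in(0,1]$. Draw $h$ uniformly from $[-\sigma,\sigma]^k$ and set
$$P_h(x,y)\propto \mu(x,y)\,e^{h\cdot x}.$$
This shifts the feature marginals and preserves the support and the label rule. Let $V^+(h)$ be the maximum of $V(P_{h'})$ over those $h'\in[-\sigma,\sigma]^k$ that differ from $h$ in at most $d$ coordinates. For such $h'$ we have $P_{h'}\le e^{2\sigma d}P_h$ pointwise, so variances grow by at most that factor. Hence
$$V^+(h)\le e^{2\sigma d}\,\|\Sigma_h\|/4,$$
where $\Sigma_h$ is the feature covariance matrix of $P_h$.

**Theorem 3.7 (Perfect recall, perturbed data).** For every $\kappa\ge1$ there is an explicit
$$m\le\delta^{-8}\kappa^{8d+1}(\lambda\sigma)^{-O(d^2)}$$
with the following property. For every $k$ and every $\mu$, if $D$ consists of $n\ge8m\Lambda$ independent samples from $P_h$, then
$$\Pr_{h,D}\big[V^+(h)\le\kappa\text{ and screening fails}\big]\le\delta .$$

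No model is assumed for the labels. For example, suppose the features form independent blocks of size at most $b$, such as one-hot or threshold encodings. Then $V^+\le b/16$ for every label rule. More generally, fix $d,\lambda,\sigma,\delta$. Then $\|\Sigma_h\|=O(1)$ gives time $O(nk)$ per tree, and $\|\Sigma_h\|=k^{o(1)}$ gives time $nk^{1+o(1)}$.

## 4 Limits of the Guarantees

We use the randomized exponential time hypothesis (ETH) in its clause form (Impagliazzo et al., 2001). It states that for some $a_0>0$, no bounded-error algorithm decides 3-SAT with $M$ clauses in time $O(2^{a_0M})$. Say that a run has *nonzero recall* if it outputs only members of $\mathcal R$, and at least one member when $\mathcal R\neq\emptyset$.

**Theorem 4.1 (Lower bounds).** Assume randomized ETH. There is $a>0$ such that the following holds for every sufficiently large fixed $d$. Given $n=k^{10}$ independent samples, no algorithm with runtime $k^{ad}\,\mathrm{poly}(1+|\mathcal R|)$ guarantees nonzero recall in any of these settings:

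(a) with probability $2/3$, when $\lambda=2^{-d-3}$ and $x_1,\dots,x_k,y$ are pairwise independent;

(b) with probability $2/3$, when $x$ is uniform, the risk is nondecreasing, and $\lambda=\Theta(k^{-3})$;

(c) with probability $1-(\ln k)^{-d-1}$, for perturbed data with fixed $\sigma$, with $\lambda$ depending only on $d$, and with no bound on $V^+$.

By (a), bounded covariance is not enough without positivity or perturbation. By (b), the exponent of $1/\lambda$ in our runtime for positive data is optimal up to a constant factor. By (c), perturbation is not enough without a bound on the signal. With bounded $V^+$, Theorem 3.7 reaches the probability in (c) in time $nk\,\mathrm{polylog}(k)$ per tree.

## 5 Conclusion

For positive or perturbed data with bounded marginal signal, one pass over the features gives a proxy that is optimal at every subproblem. Complete Rashomon sets then cost time linear in the size of the dataset per tree.

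These guarantees are asymptotic, and we report no experiments. The constants in Theorem 3.7 are far too large to guide the choice of $m$ in practice. As in earlier smoothed models, $P_h$ can be far from $\mu$ in total variation. We do not prove a recall guarantee for the default PRAXIS proxy. It remains open whether the factor $\kappa^{O(d^2)}$ in our runtime for perturbed data can be reduced to $\kappa^{O(d)}$.

## A Theoretical Results

### A.1 Exactness and Runtime

**Proof of Theorem 3.2.** An optimal tree for any subproblem has objective at most $\gamma+n/2\le n$, so it has at most $1/\lambda$ leaves. By Definition 3.1 it has no split outside $K$. It also has no empty leaf. The proxy therefore returns the true optimum of every subproblem. By induction on $r$, a proxy call with depth $r$ on $n'$ samples costs $O(n'm^r)$. Screening costs $O(nk)$, which proves part 1.

For part 2, we show by induction on the remaining depth that a call with budget $B$ represents every tree with objective at most $B$ and no empty leaf. Leaves are recorded directly. For a retained split, the first child has budget $B-p_1\ge p_0$, so its best objective found is $p_0$. The second child then has budget $B-p_0$ and best objective $p_1$. The budgets do not grow further, so each child is solved once. If $(j,t_0,t_1)$ has objective at most $B$, then $p_0+p_1\le B$ and each $t_a$ has objective at most $B-p_{1-a}$. So this tree is represented.

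The path to any non-root call can be completed with optimal subtrees to a member of $\mathcal R$. Distinct calls have distinct paths, and the nodes on one level of a tree hold disjoint samples. The calls on one level therefore hold at most $n(1+|\mathcal R|)$ samples in total. A call with remaining depth $r\ge1$ costs $O(km^{r-1})$ per sample, and a call with $r=0$ costs $O(1)$ per sample. Summing over $r$ proves part 2.

Part 3 follows from $\mathrm{OPT}\le\varepsilon_{\rm abs}-u\gamma/2$. ∎

### A.2 Removing a Split

For a possibly complex measure $Q$ on $\{0,1\}^k\times\{0,1\}$, write $Q[f]=\sum Q(x,y)f(x,y)$. Let $fQ$ be the measure with density $f$ with respect to $Q$, and put
$$\Delta_Q(f,g)=Q[1]\,Q[fg]-Q[f]\,Q[g].$$
For a probability measure this is the covariance. Complementing a literal $z$ changes only the sign of $\Delta_Q(z,g)$.

For nonnegative $Q\ne0$, let $\mathrm{best}(Q,t)$ be the smallest error of a contraction of $t$ under $Q/Q[1]$. Call $(Q,z,t)$ *admissible* if $z$ is a literal and every leaf of $t$ has positive $zQ$-mass. For such a triple, define
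$$G(Q,z,t)=\max\{0,\ \mathrm{best}(Q,t)-\mathrm{best}(zQ,t)\}.$$
This is the accuracy lost when $t$ is used without conditioning on $z$.

In the setting of Theorems 3.4 and 3.6, put $Q=cP$ and $z_b=\mathbf 1\{x_i=b\}$. Then
$$\mathrm{err}(t,c)\ge\sum_bQ[z_b]\,\mathrm{best}(z_bQ,t_b)\ge Q[1]\min_b\mathrm{best}(Q,t_b)-\sum_bQ[z_b]\,G(Q,z_b,t_b).$$
So some contraction $t'$ of $t_0$ or $t_1$ satisfies
$$\mathrm{err}(t',c)-\mathrm{err}(t,c)\le\sum_bQ[z_b]\,G(Q,z_b,t_b).\tag{1}$$

**Lemma A.1 (One-step recursion).** Let $(Q,z,t)$ be admissible. If $t$ is a leaf, then
$$Q[z]\,G(Q,z,t)\le|\Delta_Q(z,y)|/Q[1].$$
If $t=(j,t_0,t_1)$ and $\ell_a=\mathbf 1\{x_j=a\}$, then for some $b$ either $G(Q,z,t)\le G(Q,z,t_b)$ or
$$Q[z]\,G(Q,z,t)\le\sum_aQ[z\ell_a]\,G(\ell_aQ,z,t_a)+\frac{|\Delta_Q(z,x_j)|}{Q[\ell_{1-b}]}\,G(Q,\ell_b,t_b).\tag{2}$$
Each triple on a right-hand side is admissible, and its smallest leaf mass is at least that of $(Q,z,t)$.

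*Proof.* For a leaf, $\mathrm{best}=\min(\pi,1-\pi)$, where $\pi$ is the mean label. The means under $Q$ and $zQ$ differ by $|\Delta_Q(z,y)|/(Q[1]Q[z])$.

Otherwise, put $q_a=Q[\ell_a]/Q[1]$ and $q_a'=Q[z\ell_a]/Q[z]$. A contraction either deletes the root or keeps it, so
$$\mathrm{best}(Q,t)=\min\Big\{\mathrm{best}(Q,t_0),\ \mathrm{best}(Q,t_1),\ \sum_aq_a\,\mathrm{best}(\ell_aQ,t_a)\Big\}.\tag{3}$$
If $\mathrm{best}(zQ,t)=\mathrm{best}(zQ,t_b)$ for some $b$, the first alternative holds. If not, then
$$\mathrm{best}(zQ,t)=\sum_aq'_a\,\mathrm{best}(z\ell_aQ,t_a).$$
Choose $b$ with $q_b'\ge q_b$, and set
$$\rho=\frac{q'_b-q_b}{q_{1-b}}=\frac{|\Delta_Q(z,x_j)|}{Q[z]\,Q[\ell_{1-b}]}\in[0,1].$$
Then $q'_a=(1-\rho)q_a+\rho\,\mathbf 1\{a=b\}$. Averaging two of the options in (3) gives
$$\begin{aligned}\mathrm{best}(Q,t)&\le(1-\rho)\sum_aq_a\,\mathrm{best}(\ell_aQ,t_a)+\rho\,\mathrm{best}(Q,t_b)\\&\le\sum_aq'_a\,\mathrm{best}(\ell_aQ,t_a)+\rho\,G(Q,\ell_b,t_b).\end{aligned}$$
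Subtract $\mathrm{best}(zQ,t)$ and multiply by $Q[z]$ to obtain (2). Each leaf event in the new triples contains a leaf event of the old triple, which proves the last statement. ∎

**Proof of Theorem 3.4.** We prove by induction on $t$ that
$$Q[z]\,G(Q,z,t)\le|\Delta_Q(z,y)|/Q[1]\tag{4}$$
for every admissible triple in which $Q$ is the restriction of $P$ to a cell. The leaf case and the first alternative of Lemma A.1 are immediate.

For the second alternative, use the law of total covariance in the form
$$\frac{\Delta_Q(z,y)}{Q[1]}=\sum_a\frac{\Delta_{\ell_aQ}(z,y)}{Q[\ell_a]}+\frac{\Delta_Q(z,x_j)\,\Delta_Q(x_j,y)}{Q[1]\,Q[\ell_0]\,Q[\ell_1]}.\tag{5}$$
By the inductive hypothesis, the three terms on the right of (2) are at most the absolute values of the three terms on the right of (5). By positivity, the latter are all nonnegative if $z$ is a feature, and all nonpositive if $z$ is a complemented feature. This proves (4).

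Substituting (4) into (1) gives the first inequality of the theorem. Identity (5) also shows that $\Delta_Q(x_i,y)/Q[1]$ cannot increase when $Q$ is restricted to a further literal. This gives the second inequality. ∎

### A.3 From the Distribution to the Sample

Call $P$ *$\tau$-safe* if the following holds. Whenever $|\mathrm{Cov}(x_i,y)|<\tau$, and $t=(i,t_0,t_1)$ fits $c$ with all leaf masses at least $\lambda/4$, some contraction $t'$ of $t_0$ or $t_1$ has $\mathrm{err}(t',c)\le\mathrm{err}(t,c)+\lambda/4$.

**Lemma A.2 (Safety implies successful screening).** Let $P$ be $\tau$-safe with $0<\tau\le\lambda$. If $m\ge9V(P)/\tau^2$ and $n\ge72\Lambda/\tau^2$, then screening succeeds with probability at least $1-\delta/2$.

*Proof.* There are at most $(2k+1)^d$ cells with $|c|\le d$. Writing trees in preorder shows that at most $(k+2)^{2/\lambda}$ trees have at most $1/\lambda$ leaves. So there are at most $(2k+1)^{3/\lambda}$ pairs $(c,t)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every $\mathrm{err}(t,c)$ is within $\tau/12$ of its empirical value. Assume this event.

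Taking $t$ to be a leaf and $|c|\le1$ shows that each empirical feature-label covariance is accurate to within $4\tau/12=\tau/3$. A feature with $|\mathrm{Cov}(x_i,y)|\ge\tau$ therefore scores at least $2\tau/3$. Any feature with that score has $|\mathrm{Cov}(x_i,y)|\ge\tau/3$, and there are at most $9V(P)/\tau^2\le m$ of these. Hence every feature outside $K$ has $|\mathrm{Cov}(x_i,y)|<\tau$.

Fix $c$ and $t$ as in Definition 3.1, with $u\ge1$. Repeat the following while a split outside $K$ remains.

- If some leaf has mass below $\lambda/4$ in $c$, replace its parent by its sibling subtree.
- Otherwise, no path repeats a feature or uses a feature of $c$. Apply safety to the subtree at a split outside $K$, in the cell formed by $c$ and the path to that split.

Each step removes at least one split and adds at most $\lambda/4$ to $\mathrm{err}(\cdot,c)$. Let $s\ge u$ be the total number of splits removed. The empirical objective divided by $n$ changes by at most
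$$-s\lambda+s\lambda/4+2\tau/12\le-s\lambda/2.\qquad∎$$

**Proof of Theorem 3.5.** By Theorem 3.4, $P$ is $(\lambda/8)$-safe. Apply Lemma A.2. ∎

### A.4 Arbitrary Distributions

For $w\in\mathbb C^k$, let $Q_w=\big(\prod_jw_j^{x_j}\big)Q$. Then $\Delta_{Q_w}(f,g)$ is a polynomial of degree at most 2 in each $w_j$. For a polynomial $F$ and $S\subseteq[k]$, define the Mahler measure
$$\mathcal M_S(F)=\exp\mathbb E\ln|F(w)|.$$
Here $w_j=1$ for $j\notin S$, and the $w_j$ with $j\in S$ are independent and uniform on the circle $|w_j-1|=1/d$. We allow the value $\exp(-\infty)=0$.

This measure is multiplicative, and $\mathcal M_\emptyset(F)=|F(\mathbf 1)|$. Jensen's formula gives
$$\exp\mathbb E\ln|w_j-r|=\max\{|r-1|,1/d\}\qquad(r\in\mathbb C).\tag{6}$$
Factoring $F$ in the variable $w_j$ therefore shows that $\mathcal M_S(F)\le\mathcal M_{S\cup\{j\}}(F)$. We abbreviate $\mathcal M_S(Q,z)=\mathcal M_S(\Delta_{Q_w}(z,y))$.

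The next lemma takes the place of the sign argument used with (5). Identity (8) in its proof is a form of a known identity for Rayleigh differences (for these polynomials and the identity, see Brändén, 2007, and Al Ahmadieh and Vinzant, 2022).

**Lemma A.3 (Transfer of dependence).** Let $Q\ge0$ with $Q[1]\le1$, let $|S|\le d$, and let $\ell$ be a literal on a feature $j\notin S$. Then for every literal $z$:

(i) $\mathcal M_S(\ell Q,z)\le9d^2\,\mathcal M_{S\cup\{j\}}(Q,z)$;

(ii) $|\Delta_Q(z,x_j)|\,\mathcal M_S(Q,\ell)\le9e^2d^2\,\mathcal M_{S\cup\{j\}}(Q,z)$.

*Proof.* Fix $w$ as in the definition of $\mathcal M_S$. Put $Q_a=\mathbf 1\{x_j=a\}Q_w$, and consider the quadratic form
$$\Phi(v_0,v_1)=\Delta_{v_0Q_0+v_1Q_1}(z,y).$$
Let $\varphi(w)$ be the geometric mean of $|\Phi(1,v)|$ over the circle $|v-1|=1/d$. The geometric mean of $\varphi(w)$ over $w$ is $\mathcal M_{S\cup\{j\}}(Q,z)$.

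The form $\Phi$ is a constant times two linear factors, each equal to $v_0$ or of the form $v_1-rv_0$. If $|v_0|,|v_1|\le A$, then
$$|v_1-rv_0|\le A(2+|r-1|)\le3dA\max\{|r-1|,1/d\}.$$
By (6), it follows that
$$|\Phi(v_0,v_1)|\le9d^2A^2\varphi(w).\tag{7}$$
Taking $(v_0,v_1)=(1,0)$ or $(0,1)$, and then the geometric mean over $w$, proves (i).

For (ii), take $v_0=-Q_1[1]$ and $v_1=Q_0[1]$. Both have modulus at most $(1+1/d)^d\le e$. The measure $\nu=v_0Q_0+v_1Q_1$ has $\nu[1]=0$ and $\nu[f]=\Delta_{Q_w}(x_j,f)$. Hence
$$\Phi(v_0,v_1)=-\Delta_{Q_w}(z,x_j)\,\Delta_{Q_w}(x_j,y).\tag{8}$$
Insert (8) into (7) and take the geometric mean over $w$. Multiplicativity and the bound $\mathcal M_S(\Delta_{Q_w}(z,x_j))\ge|\Delta_Q(z,x_j)|$ give (ii). ∎

**Proof of Theorem 3.6.** Put $g_r=\beta^{-2}(9d/\beta)^{2r}$. Suppose that $Q[1]\le1$, that $t$ has depth at most $r\le d$, and that every leaf has $zQ$-mass at least $\beta$. We claim that
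$$G(Q,z,t)\le g_r\max_S\mathcal M_S(Q,z),\tag{9}$$
where $S$ ranges over the feature sets of the root-to-leaf paths of $t$.

We use induction on $r$. For a leaf, (9) follows from Lemma A.1 because $Q[1]\ge Q[z]\ge\beta$. The first alternative of that lemma is handled by the monotonicity of $\mathcal M_S$ in $S$.

For the second alternative, note that $j$ does not occur in $t_0$ or $t_1$, since all leaf masses are positive. Let $\mathcal M^*$ be the maximum in (9), and divide (2) by $Q[z]$. By induction and Lemma A.3(i), the sum over $a$ is at most $9d^2g_{r-1}\mathcal M^*$. By induction, Lemma A.3(ii), and $Q[z]Q[\ell_{1-b}]\ge\beta^2$, the last term is at most $9e^2d^2\beta^{-2}g_{r-1}\mathcal M^*$. Since $1+e^2<9$, the total is at most $g_r\mathcal M^*$. This proves (9).

Apply (9) to the terms of (1), with $r=d-1-|c|$. Then remove the literals of $c$ one at a time using Lemma A.3(i). The increase in error is at most
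$$g_{d-1}\max\{\mathcal M_S(P,x_i): i\notin S,\ |S|\le d-1\}.$$
When $w_j=1$ for $j\notin S$, we have
$$\Delta_{P_w}(x_i,y)=\tfrac12\,\mathbb E\Big[(x_i-x_i')(y-y')\prod_{j\in S}w_j^{x_j+x_j'}\Big].\tag{10}$$
This polynomial has at most $3^{d-1}$ coefficients, each of modulus at most $L_i(P)$. Each monomial has modulus at most $e^2$ on the circles. Finally, $e^23^{d-1}g_{d-1}\le(16d/\beta)^{2d}$. ∎

### A.5 Perturbed Distributions

**Lemma A.4 (Small values are rare).** Let $w_l=e^{h_l}$ for $l\le s$, with the $h_l$ independent and uniform on $[-\sigma,\sigma]$. Put $I=[e^{-\sigma},e^\sigma]$. Let $F$ have degree at most 2 in each variable, and let $w^*\in I^s$ satisfy $F(w^*)\neq0$. Then
$$\mathbb E\,|F(w^*)/F(w)|^{1/4}\le6^s.$$

*Proof.* First let $s=1$. The density of $w$ is at most $e^\sigma/(2\sigma)\le3.2/|I|$. For a complex root $r$, the ratio $X=|w^*-r|/|w-r|$ is at most $1+|I|/|w-r|$. So $\Pr[X>v^2]\le6.4/(v^2-1)$ for $v>1$, and
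$$\mathbb E\sqrt X\le3+\int_3^\infty\frac{6.4\,dv}{v^2-1}<6.$$
There are at most two roots, so Cauchy–Schwarz gives the claim.

For general $s$, replace the coordinates of $w^*$ by those of $w$ one at a time. This writes the ratio as a product of $s$ one-variable ratios. Conditionally on the earlier coordinates, each has $1/4$-moment at most 6. ∎

**Proof of Theorem 3.7.** Define
$$\theta_0=\frac\lambda4\Big(\frac{\lambda}{64d}\Big)^{2d},\qquad\theta_1=\theta_0\Big(\frac\sigma{22}\Big)^{2d},\qquad\tau_0=\frac{\theta_1}{(2d\cdot17^d)^4},$$
$$N=\frac{\kappa}{\tau_0^2},\qquad\tau=\tau_0\Big(\frac{\delta}{2N^d}\Big)^4,\qquad m=\Big\lceil\frac{9\kappa}{\tau^2}\Big\rceil.$$
This $m$ has the stated size because $d\le1/\lambda$ and $\lambda\le1/2$.

Write $C_j(h)=\mathrm{Cov}_{P_h}(x_j,y)$. We will show that
$$\Pr_h\big[V^+(h)\le\kappa,\text{ and some }i\text{ has }L_i(P_h)\ge\theta_0\text{ and }|C_i(h)|<\tau\big]\le\delta/2.\tag{11}$$
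If $V^+(h)\le\kappa$ and this event does not occur, then Theorem 3.6 with $\beta=\lambda/4$ shows that $P_h$ is $\tau$-safe. Lemma A.2 then completes the proof.

For $U\subseteq[k]$, let $\mathcal B_U$ be the set of $h'\in[-\sigma,\sigma]^k$ that agree with $h$ outside $U$. Put $a_j(U)=\max_{\mathcal B_U}|C_j|$. Call $U$ *active* if $1\le|U|\le d$ and $a_j(U)\ge\theta_1$ for every $j\in U$. Whether $U$ is active depends only on the coordinates of $h$ outside $U$.

**Step 1: a large piece gives a large covariance nearby.** Suppose $L_i(P_h)\ge\theta_0$, with the maximum attained at $S$. Put $U_0=S\cup\{i\}$.

For $j\in S$, use the interpolation nodes $1,1+s_j,1+2s_j$, where $s_j=\sigma/4$ if $h_j\le0$ and $s_j=-\sigma/4$ otherwise. At each grid point $w$, the measure $(P_h)_w$ has total mass at most $(3/2)^{|S|}$. Its normalization is $P_{h'}$ for some $h'\in\mathcal B_{U_0}$.

By Lagrange interpolation, each coefficient of a quadratic is at most $6/s_j^2=96/\sigma^2$ times its largest absolute value on these nodes. Applying this to each variable of (10) gives
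$$\theta_0\le(96/\sigma^2)^{|S|}(3/2)^{2|S|}a_i(U_0)\le(15/\sigma)^{2(d-1)}a_i(U_0).$$

**Step 2: $i$ belongs to an active set.** Let $f(h)=P_h(y=1)$, so that $\partial f/\partial h_j=C_j$. When only $h_j$ varies, $C_j$ is a constant multiple of $p(1-p)$, where $p=P_h(x_j=1)$. The logarithmic derivative of $p(1-p)$ is $1-2p$. So along coordinate $j$, the function $f$ is monotone and $|C_j|$ varies by a factor of at most $e^{2\sigma}<8$.

For $j\in U$, let $\omega_j(U)$ be $1/(2\sigma)$ times the largest change in $f$ between two points of $\mathcal B_U$ that differ only in coordinate $j$. By the previous paragraph,
$$a_j(U)/8\le\omega_j(U)\le a_j(U).$$
Take a pair of points attaining $\omega_i(U)$, and reset coordinate $j\in U\setminus\{i\}$ to $h_j$ in both. This gives
$$\omega_i(U)\le\omega_i(U\setminus\{j\})+2\omega_j(U).$$

Now choose $U$ with $i\in U\subseteq U_0$ to maximize $2^{-|U|}\omega_i(U)$. Then $\omega_i(U\setminus\{j\})\le\omega_i(U)/2$ for $j\in U\setminus\{i\}$. Hence every $j\in U$ satisfies
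$$a_j(U)\ge\omega_j(U)\ge\frac{\omega_i(U)}4\ge\frac{a_i(U_0)}{32\cdot2^{d-1}}\ge\frac{\theta_0}{32}\Big(\frac{\sigma^2}{450}\Big)^{d-1}\ge\theta_1.$$
So $U$ is active.

**Step 3: members of an active set rarely have small covariance.** Condition on the coordinates of $h$ outside an active set $U$. Let $Q$ be the perturbed distribution with the coordinates in $U$ set to zero. Let $w_l=e^{h_l}$ for $l\in U$, and $w_l=1$ otherwise. Then
$$C_j(h)=\Delta_{Q_w}(x_j,y)/Q_w[1]^2.$$
The denominator varies by a factor of at most $e^{4\sigma d}$ on $\mathcal B_U$. Lemma A.4 therefore gives $\mathbb E\,(a_j(U)/|C_j(h)|)^{1/4}\le(6e)^d\le17^d$. By Markov's inequality, for every $s>0$ the conditional probability satisfies
$$\Pr\big[|C_j(h)|<s\text{ for some }j\in U\big]\le d\,17^d(s/\theta_1)^{1/4}=\tfrac12(s/\tau_0)^{1/4}.\tag{12}$$

**Step 4: there are few active sets.** The conditioning in Step 3 follows Kalai and Teng (2008), who then count large Fourier coefficients by Parseval's identity. That count needs independent features. We instead use (12) twice, first to count and then to take a union bound.

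Let $E_U$ be the event that $U$ is active and $V(P_{h'})\le\kappa$ for all $h'\in\mathcal B_U$. This event also depends only on the coordinates outside $U$. Given $E_U$, inequality (12) with $s=\tau_0$ shows that all $j\in U$ have $|C_j(h)|\ge\tau_0$ with probability at least $1/2$.

When $V(P_h)\le\kappa$, at most $N$ features have $|C_j(h)|\ge\tau_0$. They form at most $N^d$ nonempty sets of size at most $d$. Therefore
$$\sum_U\Pr[E_U]\le2N^d.$$

By Steps 1 and 2, the event in (11) implies that some $E_U$ occurs with $|C_j(h)|<\tau$ for some $j\in U$. By (12) with $s=\tau$, this has probability at most $N^d(\tau/\tau_0)^{1/4}=\delta/2$. ∎

### A.6 Lower Bounds

**Proof of Theorem 4.1.** An algorithm with nonzero recall decides whether $\mathcal R$ is empty. Run it for the time allowed when $|\mathcal R|=0$, and answer "empty" exactly when it halts without a tree. Note that $\mathcal R$ is nonempty as soon as some tree of depth at most $d$ meets the budget, because empty leaves can be removed.

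Divide the $M$ clauses of a 3-SAT formula evenly into $d$ groups. Let $W_p$ be the set of satisfying assignments to the variables of group $p$. Join assignments from different groups when they are consistent, and pad each $W_p$ with isolated vertices to size $N=8^{\lceil M/d\rceil}$. The formula is satisfiable exactly when this graph has a $d$-clique.

Each construction below takes time $k^{O(1)}$ and has $k\le N^2$ for large $N$. With probability $1-o(1)$, it gives $\mathcal R\ne\emptyset$ exactly when there is a clique. The supposed algorithm would therefore decide 3-SAT in time $O(2^{6aM+O(M/d)})$. This contradicts ETH for small $a$ and large $d$. Throughout, Hoeffding's inequality makes the empirical errors of all depth-$d$ trees accurate to within $k^{-4}$, with probability $1-o(1)$.

**(a)** We use a parity encoding, in the spirit of Bhattacharyya et al. (2016). Take independent fair bits: the label $y$, and one bit $z_{\{p,q\},\alpha}$ for each pair of groups and each assignment $\alpha$ to their shared variables. An assignment $v\in W_p$ gives the feature $\bigoplus_{q\ne p}z_{\{p,q\},\alpha(v,q)}$, where $\alpha(v,q)$ is its restriction to the variables shared with group $q$. If $p=1$, add $y$ to this feature modulo 2. Delete duplicates and pad with independent fair bits to $k=dN$. The features and $y$ are distinct nonzero linear forms over $\mathbb F_2$, so they are pairwise independent.

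Suppose $y$ is the sum of at most $d$ features. The number taken from group 1 is odd. The bits of type $\{p,q\}$ must cancel, so the numbers taken from groups $p$ and $q$ have equal parity. Hence exactly one feature comes from each group, and cancellation makes their assignments consistent. Conversely, the features of a clique sum to $y$.

With a clique, some tree with $2^d$ leaves has no errors and objective $n/8$. Without one, $y$ is independent of any $d$ features, so every tree of depth at most $d$ has error $1/2$. Take $\varepsilon_{\rm abs}=n/4$.

**(b)** Use one uniform feature per vertex. Put $s_i=2x_i-1$, $\alpha=1/(8k)$ and $\eta=\alpha/k^2$, and define
$$P(y=1\mid x)=\frac12+\alpha\Big(\sum_is_i-d\Big)+\eta\Big(\sum_{\text{edges }ij}s_is_j-\binom d2+\frac12\Big).$$
This lies in $[0,1]$, and it is nondecreasing because $\alpha>\eta k$. Its mean on a cell with $|c|\le d$ is $1/2+\eta/2$ if $c$ sets the $d$ features of a clique to 1. On every other such cell, the mean is below $1/2$.

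Let $\pi=P(y=1)$ and $\rho=2^{-d}\eta$. Without a clique, every tree of depth at most $d$ has error at least $\pi$. With a clique, a rule list with $d+1$ leaves has error $\pi-\rho$. Take $\lambda=\rho/(4d+4)$ and $\varepsilon_{\rm abs}=n(\pi-\rho/2)$.

**(c)** *The distribution.* Let $B=\lfloor c_0\sqrt N/\ln N\rfloor$ for a small constant $c_0=c_0(\sigma)$. Take hidden bits $z_{pb}$ and features $x_{vb}$ for $p\le d$, $b\le B$ and $v\in W_p$, so that $k=dNB$. Put $u_p=\bigoplus_bz_{pb}$ and $y=\prod_pu_p$. Each $z$ contributes the following points to $\mu$, before normalization.

- One *regular* point of weight 1, in which $x_{vb}=z_{pb}$ for $v\in W_p$.
- *Exceptional* points of weight $k^{-2}$. Each is the regular point with two features $x_{vb},x_{v'b'}$ flipped, where $v\in W_p$ and $v'\in W_q$ are nonadjacent, $p\ne q$, and $u_p=u_q=0$.

Put $H_{pb}=\sum_{v\in W_p}h_{vb}$, and let $\Pi$ be the product law on $z$ with log-odds $H_{pb}$. After perturbation, the exceptional points of $z$ together weigh at most $e^2/2<4$ times its regular point. Thus $z$ has probability at most $5\Pi(z)$. Its regular point has probability at least $\Pi(z)/5$, and each of its exceptional points has probability at least $\Pi(z)/(40k^2)$. Rejection sampling from $\Pi$ draws from $P_h$ in polynomial time, and $O(\log k)$ bits of precision suffice.

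*Good perturbations.* Call $h$ *good* if for each $p$, one index $b(p)$ has $|H_{pb(p)}|\le1$ and all other indices have $|H_{pb}|>12\ln k$. The $H_{pb}$ are independent. By the local limit theorem, their density is $O(N^{-1/2})$ everywhere and $\Omega(N^{-1/2})$ on $[-1,1]$. For small $c_0$, it follows that $h$ is good with probability $\Omega((\ln k)^{-d})$. The reduction draws $h$ until it is good. Conditionally on this, the supposed algorithm fails with probability $o(1)$.

For good $h$, the following hold with probability $1-o(1)$. All hidden bits other than the $z_{pb(p)}$ are constant on the sample. Each of the $2^d$ remaining regular points has frequency at least $4^{-d}/6$. All of their exceptional points appear.

*The reduction.* Take $\lambda=4^{-d}/(7d+7)$ and $\varepsilon_{\rm abs}=(d+1)\gamma=4^{-d}n/7$.

For every $p$, a tree in $\mathcal R$ must split on some feature $x_{v_pb(p)}$ with $v_p\in W_p$. Otherwise it cannot separate the regular point with label 1 from the regular point in which only $u_p$ is zero, and it exceeds the budget. The tree therefore has exactly these $d$ splits and makes no errors. If $v_p$ and $v_q$ were nonadjacent, an exceptional point with label 0 would agree with the regular point with label 1 on all $d$ features. Hence $v_1,\dots,v_d$ is a clique.

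Conversely, given a clique, predict 1 exactly when its $d$ features $x_{v_pb(p)}$ agree with the regular point with label 1. This rule list has $d+1$ leaves and is correct on the sampled regular points. An exceptional point could pass the test only if both of its flipped features were among those tested. This is impossible, because their vertices are nonadjacent. So the rule list lies in $\mathcal R$. ∎
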